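# When Is Any-Order Backtracking Robust? Sharp Limits for Editing and for Inconsistent Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-order value-guided backtracking finds a high-reward sequence of length $n$ in $O(n^2)$ steps from any initial state, even when the process verifier is wrong by a constant factor. Jeon, Vuong and Tao [1] extended this walk to masked diffusion models, where any token can be remasked. We ask how much of the robustness survives the extension. For editing a base-model sample when the log-reward has polynomial range $L$, we show that the worst-case cost is $\Theta(n^2L)$ under any fixed nonzero verifier error. Without a bound on $L$, the cost can be exponential, even for the uniform base model on bits. For generation, the quadratic bound persists when the denoiser's conditionals are within relative error $c/n$ of a joint distribution. Relative error $\delta\gg1/n$ can delay the first complete sequence for $n^2e^{\Omega(\delta n)}$ steps. On all our hard instances, backtracking in every fixed order remains quadratic.

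## 1 Introduction

A process verifier estimates the reward that a partial sequence will eventually earn. A sampler that only moves forward can accumulate the errors of these estimates over the whole sequence. Rohatgi et al. [2] showed that the backtracking walk of Sinclair and Jerrum [3] avoids this: their sampler AR-VGB needs only quadratically many steps under constant multiplicative error.

AR-VGB must erase an entire suffix to change an early token. Jeon, Vuong and Tao [1] removed this restriction by moving the walk from a prefix tree to the graph of all masked states. For the single-token version, AOAR-VGB, they proved a spectral gap of order $n^{-2}$. They also proposed starting the walk at a low-reward sequence in order to edit it.

Their near-quadratic mixing bound depends on two conditions that are unnecessary on a tree.

The first is the start. From a general state $z$, the bound contains a factor $\log(1/\mu(z))$, where $\mu$ is the stationary law. This factor is large for the sequences one wants to edit.

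The second is consistency: the denoiser's conditionals must come from one joint distribution. Along a fixed order this holds automatically. Across orders it need not, and trained masked language models violate it [4].

We ask whether these conditions belong to the analysis or to the walk, and find that both belong to the walk. A verifier error pushes the walk toward or away from the leaves. In equilibrium, the pushes at different depths cancel. Out of equilibrium, the cycles of the masked-state graph let the walk meet pushes of the same average sign again and again, so that a bounded error produces a persistent drift.

**Contributions.**

- We prove one upper bound that accounts for the start, the verifier error and the denoiser error (Theorem 4.1).
- We show that its dependence on the start is tight (Theorem 4.2). A verifier accurate to 1% can make editing cubic when the log-reward has range $n$, and exponential when the range is unrestricted (Theorem 4.3).
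- We show that its tolerance of order $1/n$ for denoiser error is tight, with exponential slowdown beyond it (Theorem 4.4).

## 2 Other related works

The closest work is [1], whose view of the masked-state graph as an average of prefix trees we use. Our lower bounds are compatible with its theorems and show how far they can be extended. Golowich, Moitra and Rohatgi [5] prove a nearly quadratic query lower bound for all algorithms with prefix access. Our bounds are superquadratic and concern one particular chain.

Mixing times of weighted trees are stable under bounded changes of the weights [6]. Ding and Peres [7] and Hermon and Peres [8] built bounded-degree graphs on which this fails, the latter by the optimal logarithmic factor. Theorems 4.2 and 4.3 exhibit the same phenomenon under additional constraints. The graph is prescribed, the unperturbed weights must be marginals of one distribution, and the start is drawn from the base model.

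Bounded conductances that change in time can make a walk on a line ballistic [9, 10], as in the travelling-wave and flashing ratchets of statistical physics [11]. We borrow this mechanism. Our verifiers are fixed functions of the state, so the main work is to make the tokens themselves act as the clock.

Sana et al. [4] measure the inconsistency of masked language models and study metastability of their Glauber dynamics at low temperature. Zhou, Wu and Zanette [12] bound the effect of denoising error on random remasking. The failure in Theorem 4.4 has a different cause: it needs a denoiser error and a verifier error together.

## 3 Preliminaries

**Masked states.** We follow [1] and suppress the prompt. A state $z\in(\mathcal V\cup\{\texttt{[mask]}\})^n$ has depth $k(z)$, its number of revealed tokens. The root $\varnothing$ is fully masked, and the leaves are $\mathcal Y=\mathcal V^n$. We write $z^{j\leftarrow a}$ for $z$ with token $a$ revealed at $j$, and $z^{-i}$ for $z$ with coordinate $i$ remasked.

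**Target and values.** A reference law $\pi_{\rm ref}$ and a reward $\tau\ge0$ define the target $\pi^\star\propto\pi_{\rm ref}\,\tau$. The value of $z$ is $V^\star(z)=\mathbb E_{\pi_{\rm ref}}[\tau(Y)\mid Y\text{ extends }z]$. We consider only states with positive marginal under $\pi^\star$.

**Assumption 3.1.** The verifier $\widehat V$ equals $\tau$ on leaves and satisfies $\kappa^{-1}V^\star\le\widehat V\le\kappa V^\star$ elsewhere. The denoiser provides distributions $p_j(\cdot\mid z)$ with
$$e^{-\delta}\,\pi_{\rm ref}(Y_j=a\mid z)\le p_j(a\mid z)\le e^{\delta}\,\pi_{\rm ref}(Y_j=a\mid z).$$

The analysis in [1] takes $\delta=0$. Throughout, $\varepsilon:=\min\{1,\log\kappa\}$.

**The two walks.** Let $s_k=\binom{n-1}{k}^{-1}$ and $\lambda\ge0$. From a state $z$ of depth $k$, AOAR-VGB moves with probabilities proportional to
$$
\begin{aligned}
w(z\to z^{j\leftarrow a})&=s_k\,p_j(a\mid z)\,\widehat V(z^{j\leftarrow a})\,\widehat V(z)^\lambda,\\
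w(z\to z^{-i})&=s_{k-1}\,\widehat V(z)\,\widehat V(z^{-i})^\lambda .
\end{aligned}
$$
The factor with exponent $\lambda$ is omitted on edges that touch a leaf. We take $\lambda=0$, where the guarantee of [1] is strongest, except in Theorem 4.4.

AR-VGB fixes an order of the coordinates. It reveals the next coordinate with weights $p_j(a\mid z)\widehat V(z^{j\leftarrow a})$ and remasks the last one with weight $\widehat V(z)$.

**Cost.** Let $\tau_{1/2}$ be the largest number with $\pi^\star(\tau\ge\tau_{1/2})\ge1/2$, and let $\mathcal G=\{y\in\mathcal Y:\tau(y)\ge\tau_{1/2}\}$. The cost $T$ of a run is the hitting time of $\mathcal G$. It is the time needed to see one sequence as good as a median target sample.

## 4 Methods and Theoretical Guarantees

### 4.1 Upper bounds

We begin with the baseline, which follows from standard electrical estimates.

**Proposition 4.1.** *Let $\delta=0$. For every order and every initial state, AR-VGB satisfies $\mathbb ET\le13\kappa^2n^2$. The same holds for AOAR-VGB if $\kappa=1$.*

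With an imperfect verifier, the any-order guarantee involves both the start and the denoiser.

**Theorem 4.1.** *Suppose $\delta\le1/(5\kappa n)$. From the root, AOAR-VGB satisfies $\mathbb ET\le48\kappa^2n^2$. From a leaf with law $\nu$, it satisfies*
$$\mathbb ET\le48\kappa^2n^2\bigl(1+\mathrm{KL}(\nu\,\|\,\pi^\star)\bigr).$$

If $\max\tau/\min\tau\le e^L$, then $\mathrm{KL}(\pi_{\rm ref}\|\pi^\star)\le L$. Editing a base-model sample therefore costs $O(\kappa^2n^2(1+L))$.

### 4.2 Editing with an imperfect verifier

The factor $L$ is necessary for every fixed $\kappa>1$.

**Theorem 4.2.** *For all $\kappa>1$ and $A\ge1$ there are $c,L_0,n_0>0$ with the following property. For $n\ge n_0$ and $L_0\le L\le n^A$, there is an instance with $\delta=0$, $|\mathcal V|\le L$ and $\max\tau/\min\tau\le e^L$ on which AOAR-VGB, started from a leaf drawn from $\pi_{\rm ref}$, satisfies*
$$\mathbb P(T>cn^2L)\ge1/2 .$$

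Without a bound on the reward range, there is no polynomial guarantee.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon^2n\ge C$, let $\delta=0$, and let $\pi_{\rm ref}$ be uniform on $\{0,1\}^n$. There are a positive reward and a $\kappa$-accurate verifier for which AOAR-VGB, started from a uniform leaf, satisfies*
$$\mathbb P\bigl(T>cn^2e^{c\varepsilon^2n}\bigr)\ge1/2 .$$

**Proof sketch.** In both instances the sequence improves steadily, and its progress serves as a clock. The verifier error is a wave in the depth variable, whose phase is set by this clock. In Theorem 4.2 the wave travels toward the leaves. In Theorem 4.3 its phase is repeatedly randomized. In both cases the resulting drift keeps the walk away from the root, where it could have discarded its bad start. It must instead make every small improvement in turn. Full proofs are in Appendices B and C.

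**Remark 4.1 (Mixing time).** From stationarity, $\mathbb ET\le12\kappa^2n^2$ (Lemma A.1). A lazy chain within total variation $1/4$ of stationarity therefore hits $\mathcal G$ with probability above $1/2$ in $O(\kappa^2n^2)$ further steps. So both lower bounds apply to the mixing time, up to this additive term.

**Remark 4.2 (A safeguard).** When $\delta=0$, one can run both walks from the same leaf and alternate their steps. This costs at most twice as much as the faster walk, and at most $26\kappa^2n^2$ in expectation.

### 4.3 Generation with an inconsistent denoiser

A bad start keeps the walk out of equilibrium for a limited time. An inconsistent denoiser can do so permanently.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa>1$, $\lambda\ge0$ and $C/n\le\delta\le1$. Let $\pi_{\rm ref}$ be uniform on $\{\pm1\}^n$, and let $\tau\equiv1$, so that $\mathcal G=\mathcal Y$. There are a denoiser and a verifier satisfying Assumption 3.1 for which AOAR-VGB, started at the root, satisfies*
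$$\mathbb P\bigl(T>cn^2e^{c\varepsilon\delta n}\bigr)\ge1/2 .$$

Together with Theorem 4.1, this identifies $1/n$ as the tolerable order of denoiser error for fixed $\kappa>1$ and $\lambda=0$.

The instance is otherwise easy:

- With $\widehat V\equiv1$ and the same denoiser, the depth is a reflected simple random walk, and $\mathbb ET=n^2$.
- In any fixed order, the denoiser defines a joint law whose value function is identically $1$. Proposition 4.1 therefore applies to AR-VGB with both errors present.
- Plain unmasking produces a law within KL divergence $n\delta^2$ of the target.

For example, at $\delta=n^{-0.6}$ plain unmasking is asymptotically exact, while AOAR-VGB needs $\exp(\Omega(n^{0.4}))$ steps to complete any sequence.

**Proof sketch.** The verifier slightly favors one parity of the revealed tokens, and the denoiser slightly favors the other. Remasking a random token scrambles the parity. Revealing then keeps looking slightly harmful, and the depth drifts toward the root at rate of order $\varepsilon\delta$. The full proof is in Appendix D.

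## 5 Conclusion and Future Work

Any-order backtracking retains the quadratic cost of the fixed-order walk when its start is close to the target and its denoiser is nearly consistent. We determined the worst-case price of a distant start and the order of inconsistency that can be tolerated.

Our instances are adversarial, and we do not claim that trained models behave this way. The results concern single-token updates without momentum or shortlisting. Two questions remain open over a fixed vocabulary. Is the rate $n^2L$ still attained? Can editing be slow when $1/n\ll\log\kappa\ll n^{-1/2}$?

## Appendix A. Shared Setup and Upper Bounds

Let $h=\widehat V/V^\star\in[\kappa^{-1},\kappa]$. Draw $Y\sim\pi^\star$ and reveal it one coordinate at a time, in a uniformly random order for AOAR-VGB and in the fixed order for AR-VGB. This gives a path $\varnothing=Z_0,\dots,Z_n=Y$. Let $U(z,\cdot)$ and $D(z,\cdot)$ be the laws of $Z_{k+1}$ and $Z_{k-1}$ given $Z_k=z$.

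Suppose $\delta=\lambda=0$. We have $\pi_{\rm ref}(z)V^\star(z)\propto\pi^\star(z)$ and $(n-k)s_k=ks_{k-1}$. Hence the move weights at $z$ are proportional to
$$U(z,z')h(z')\ \text{ for a child }z',\qquad D(z,z')h(z)\ \text{ for a parent }z'.\tag{1}$$
Equivalently, the edge from a parent $z$ to a child $z'$ of depth $k$ has conductance $h(z')\,\mathbb P(Z_{k-1}=z,Z_k=z')$.

For a function $F$, let $\mathcal LF(z)$ be the sum, over moves from $z$, of the weight times the change in $F$. The drift of $F$ is $\mathcal LF$ divided by the total weight. Symbols introduced in Appendices B–D are local to each.

**Lemma A.1.** *Let $\delta=\lambda=0$ and $\Lambda=12\kappa^2n^2$. For either walk, started at the root or from $\pi^\star$, we have $\mathbb ET\le\Lambda$ and $\mathbb Ee^{T/(2\Lambda)}\le2$. The bound $\mathbb ET\le\Lambda$ also holds from stationarity.*

*Proof.* Let $\mathcal E$ be the Dirichlet form of the conductances, and weight inner products by the vertex degrees. The degrees sum to at most $2\kappa n$.

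Let $g$ vanish on $\mathcal G$, and put $\Sigma=\sum_k(g(Z_k)-g(Z_{k-1}))^2$. Then $\mathbb E\Sigma\le\kappa\mathcal E(g)$ and $(g(Z_k)-g(\varnothing))^2\le n\Sigma$. Since $\mathbb P(Y\in\mathcal G)\ge1/2$, we get $g(\varnothing)^2\le2n\mathbb E\Sigma$. As $(1+\sqrt2)^2\le6$,
$$\mathbb Eg(Z_k)^2\le6\kappa n\,\mathcal E(g)\qquad(0\le k\le n).\tag{2}$$
Summing over both endpoints of the $n$ layers of edges gives $\|g\|^2\le\Lambda\mathcal E(g)$.

The Green operator $\Gamma$ of the walk killed on $\mathcal G$ is therefore self-adjoint and positive, with norm at most $\Lambda$. This proves the claim from stationarity.

Kac's moment formula states that $g_m:=\Gamma^m1$ satisfies $g_m(z)=\mathbb E_z\binom{T+m-1}{m}$ for $m\ge1$. Also
$$\mathcal E(g_m)=\langle1,\Gamma^{2m-1}1\rangle\le2\kappa n\Lambda^{2m-1}.$$
By (2), $\mathbb Eg_m(Z_k)\le\Lambda^m$ for $k\in\{0,n\}$. Taking $m=1$ bounds the mean. With $x=1/(2\Lambda)$,
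$$\mathbb Ee^{xT}\le\mathbb E(1-x)^{-T}\le\sum_{m\ge0}(x\Lambda)^m=2.\qquad\square$$

*Proof of Proposition 4.1.* On a tree, the expected time to cross an edge toward the root is one plus twice the total conductance below that edge divided by its own conductance. At depth $k$ this is at most $1+2\kappa^2(n-k)$. Summing over $k$, the root is reached in expected time at most $\kappa^2n^2$.

For AOAR-VGB with $\kappa=1$, the depth is a reflected simple random walk, so the same bound holds. In both cases, apply Lemma A.1 from the root. $\square$

*Proof of Theorem 4.1.* Compare the walk with the $\delta=0$ walk that uses the same verifier and starts at the root or from $\pi^\star$, respectively. Let $K$ be the KL divergence between the initial laws, so $K=0$ or $K=\mathrm{KL}(\nu\|\pi^\star)$.

Each transition law is an exponential tilt of its counterpart by a function with values in $[-\delta,\delta]$. If $\psi$ is the log moment generating function of that function, the divergence between the two transition laws is $\int_0^1s\psi''(s)\,ds\le\delta^2/2$.

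By the chain rule, the paths stopped at $T\wedge t$ have divergence at most $K+\frac{\delta^2}2\mathbb E[T\wedge t]$. The Donsker–Varadhan inequality $\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$ and Lemma A.1 give
$$\frac{\mathbb E[T\wedge t]}{2\Lambda}\le K+\frac{\delta^2}2\,\mathbb E[T\wedge t]+\log2 .$$
Since $\Lambda\delta^2\le1/2$, we obtain $\mathbb E[T\wedge t]\le4\Lambda(1+K)$. Let $t\to\infty$. $\square$

The exponential lower bounds use a drift estimate in the style of Hajek [13].

**Lemma A.2.** *Let $(\xi_s)_{s\le t}$ be adapted, with $\xi_0\le0$ and increments bounded by $2$ in absolute value. Let $\ell>0$ and $\beta\in(0,1]$. Suppose that, before $\xi$ first reaches $[\ell,\infty)$, its drift is at most $-\beta$ whenever $\xi_s>0$. Then*
$$\mathbb P\Bigl(\max_{s\le t}\xi_s\ge\ell\Bigr)\le8t\,\ell^{-2}e^{-\beta\ell/24}.$$

*Proof.* Put $\theta=\beta/8$ and $\Phi(u)=e^{\theta u_+}-1-\theta u_+$. By Taylor's theorem, the drift of $\Phi(\xi_s)$ at $\xi_s=u$ is at most
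$$-\beta\theta(e^{\theta u_+}-1)+4\theta^2e^{\theta u_+}\le4\theta^2 .$$
Jensen's inequality gives $\Phi(\ell)=\theta^2\ell^2\int_0^1(1-v)e^{\theta\ell v}dv\ge\frac12\theta^2\ell^2e^{\theta\ell/3}$. Stop on reaching $[\ell,\infty)$ and apply Markov's inequality. $\square$

## Appendix B. Editing Costs $n^2L$: Proof of Theorem 4.2

Set $a=2A+2$. We choose a large constant $\omega$, then $L_0$, then $n_0$. Constants in $O(\cdot)$, and the constants $c_1,C$, depend only on $\kappa$ and $A$. Constants in $O_\omega(\cdot)$, and the constant $K$, may also depend on $\omega$. Their values may change from line to line.

### B.1 The instance

Let $b=\omega^2$, $R=\lfloor L/(2b)\rfloor$ and $\mathcal V=\{-R,\dots,R\}$. For $\eta\in[-R,R]$, define the discrete Gaussian law
$$g_\eta(x)=\exp\bigl(\eta x-x^2/2-\psi(\eta)\bigr),\qquad x\in\mathcal V .$$
Under $\pi_{\rm ref}$, draw $\eta$ uniformly from $[-R,R]$, and then draw the tokens independently from $g_\eta$. Set $\tau(y)=\mathbb E[e^{b\eta}\mid Y=y]$. Then $\max\tau/\min\tau\le e^L$, and $\pi^\star$ is the same mixture with prior density proportional to $e^{b\eta}$.

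For a state of depth $k$, let $m$ be the mean of its revealed tokens, and let $\sigma^2=\frac1{k-1}\sum_i(z_i-m)^2$ be their sample variance. Fix $\gamma>0$ small enough that
$$H(\phi):=(1+\gamma\cos\phi)\,e^{-\gamma\sin\phi}\in[\kappa^{-1},\kappa]\cap[1/2,2]\quad\text{for all }\phi .$$
For $0<k<n$, define the verifier by
$$h(k,m)=H(\phi),\qquad\phi=\omega\log k-m .$$
Set $h=1$ at the root and the leaves. Call a state *regular* if $k\ge\sqrt n$ and $|m|\le0.99R$.

### B.2 The clock

The next lemma is the Diaconis–Ylvisaker identity [14] with a boundary term.

**Lemma B.1.** *At a regular non-leaf state, the token $X$ revealed by $U$ satisfies*
$$\mathbb E(X-m)=b/k+O(e^{-c_1k}),\qquad\mathbb E(X-m)^2=O(1).$$

*Proof.* Since $g_\eta(x)\propto e^{-(x-\eta)^2/2}$, we have $\mathbb E_{g_\eta}(X-\eta)^2\le C$. Moreover, two integers within distance $1$ of $\eta$ each have probability bounded below. Thus $|\psi'(\eta)-\eta|\le C$ and $c_1\le\psi''\le C$.

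The posterior density of $\eta$ under $\pi^\star$ is
$$q(\eta)\propto\exp\bigl(k[(m+b/k)\eta-\psi(\eta)]\bigr).$$
By regularity, its mode $\eta_0$ satisfies $|\eta_0-m|\le C$ and $|\eta_0|\le R-1$. The bounds on $\psi''$ give $q(\eta)\le C\sqrt k\,e^{-c_1k(\eta-\eta_0)^2}$, which proves the second estimate. For the first, integrate $q'$ to get $q(R)-q(-R)=k(m+b/k-\mathbb EX)$. $\square$

Let $\Delta$ be the change in $m$. Under $U$,
$$
\begin{gathered}
\Delta=\frac{X-m}{k+1},\qquad\mathbb E\Delta=\frac b{k^2}+O_\omega(k^{-3}),\qquad\mathbb E\Delta^2=O(k^{-2}),\\
\sigma^2_{\rm new}=\Bigl(1-\frac1k\Bigr)\sigma^2+\frac{(X-m)^2}{k+1}.
\end{gathered}\tag{3}
$$
Under $D$, which erases a uniformly chosen token,
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\frac{\sigma^2}{k(k-1)},\qquad\mathbb E\sigma^2_{\rm new}=\sigma^2.\tag{4}$$

### B.3 A Lyapunov function

The function $w(\phi)=\sqrt{1-\gamma^2}/(1+\gamma\cos\phi)$ has mean $1$ over a period. Hence there is a periodic $G$ with $G'=w-1$. Direct differentiation gives
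$$(Hw)'-H(w-1)=\bigl(1-\sqrt{1-\gamma^2}\bigr)H.\tag{5}$$
Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. Define
$$f(k,m)=\chi(k/n)\,k^{-a}\Bigl(1-\frac{aG(\phi)}{\omega}\Bigr),\qquad v_k=k^{-a-1}+(a+2)k\,n^{-a-2},$$
and let $\Psi=f+v_k\sigma^2$. Take $\omega\ge2a\max|G|$, so that $\Psi\ge0$.

**Lemma B.2.** *At every regular state, $\mathcal L\Psi\le-\frac18k^{-a-2}(1+\sigma^2)+Kn^{-a-2}$.*

*Proof.* We first treat $f$. For $k\ge n-1$ we have $\mathcal Lf=0$, so let $k\le n-2$. The forward moves contribute $\mathbb E\,\Theta(m+\Delta)$, where
$$\Theta(u)=h(k+1,u)\bigl(f(k+1,u)-f(k,m)\bigr).$$
Here $\sup|\Theta''|=O(k^{-a})$ and $\Theta'(m)=h\,\partial_mf+O_\omega(k^{-a-1})$. By (3), the contribution is
$$h(k+1,m)\bigl(f(k+1,m)-f(k,m)\bigr)+bk^{-2}h\,\partial_mf+O(k^{-a-2}).$$
Since $\partial_m^2f=O(k^{-a}/\omega)$, (4) shows that the backward moves contribute
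$$h(k,m)\bigl(f(k-1,m)-f(k,m)\bigr)+O(k^{-a-2}\sigma^2/\omega).$$
Each derivative in $k$ costs a factor $O_\omega(1/k)$. The two finite differences therefore sum to $\partial_k(h\,\partial_kf)+O_\omega(k^{-a-3})$, and
$$\mathcal Lf=\partial_k(h\,\partial_kf)+bk^{-2}h\,\partial_mf+O\bigl(k^{-a-2}(1+\sigma^2/\omega)\bigr).\tag{6}$$

For $k>n/2$, the first two terms of (6) are $O_\omega(n^{-a-2})$. For $k\le n/2$, we have
$$\partial_kf=-ak^{-a-1}(w-aG/\omega),\qquad\partial_mf=ak^{-a}(w-1)/\omega .$$
The first two terms of (6) then equal
$$-a\omega k^{-a-2}\bigl[(Hw)'-H(w-1)\bigr]+O(k^{-a-2}).$$
By (5), this is at most $-(c_1\omega-C)k^{-a-2}$.

Next, put $h_+=\sum_{z'}U(z,z')h(z')\ge1/2$. For $k<n$, (3) and (4) give
$$\mathcal L(v_k\sigma^2)=\sigma^2\Bigl[h_+(v_{k+1}-v_k)-h(v_k-v_{k-1})-\frac{h_+v_{k+1}}k\Bigr]+O(k^{-a-2}).$$
There are three cases.

- If $k\le n-2$, then $h_+-h=O_\omega(1/k)$. The first two terms in the bracket sum to $O_\omega(k^{-a-3})$, and the last is at most $-\frac13k^{-a-2}$.
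- If $k=n-1$, then $h_+=1$ and $v_n=(a+3)n^{-a-1}$, while both differences of $v$ equal $(1+o(1))n^{-a-2}$. The bracket is at most $-n^{-a-2}$.
- If $k=n$, then $\mathcal L(v_k\sigma^2)=-(v_n-v_{n-1})\sigma^2=-(1+o(1))n^{-a-2}\sigma^2$.

In every case, $\mathcal L(v_k\sigma^2)\le-\frac14k^{-a-2}\sigma^2+O(k^{-a-2})$. Add this to the bound on $\mathcal Lf$ and take $\omega$ large. $\square$

### B.4 Completing the proof

The reward is strictly increasing in $\sum_iy_i$, because its derivative in this sum is the posterior covariance of $e^{b\eta}$ and $\eta$. Under $\pi^\star$, we have $\eta\ge R-1$ with probability at least $1-e^{-b}$, and $\mathbb E(m-\eta)^2\le C$. So $\pi^\star(m>0.99R)\ge1/2$ for large $L_0$. It follows that no leaf in $\mathcal G$ is regular. Thus $T\ge\zeta$, where $\zeta$ is the first time the state is not regular.

Under $\pi_{\rm ref}$, the initial mean satisfies $|m_0|\le0.9R$ with probability at least $0.8$. The initial value of $\Psi$ has expectation $O(n^{-a-1})$.

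The total weight in (1) lies in $[1,4]$ at regular states. Write $B=1+t/n^2$. Summing the drift bound of Lemma B.2 gives
$$\mathbb E\Psi_{t\wedge\zeta}+\frac1{32}\,\mathbb E\sum_{s<t\wedge\zeta}k_s^{-a-2}(1+\sigma_s^2)\le Kn^{-a}B.\tag{7}$$
Take $t=\lfloor cn^2L\rfloor$ with $c\le1$. When the depth first falls below $\sqrt n$, we have $\Psi\ge\frac12n^{-a/2}$. By (7), this occurs by time $t\wedge\zeta$ with probability at most $Kn^{-A-1}B=o(1)$.

By (3) and (4), and since $H$ is Lipschitz, the drift of $m$ is $O_\omega(k^{-2})$. Its conditional variance is $O((1+\sigma^2)k^{-2})$. Using $k^{-2}\le n^ak^{-a-2}$, (7) and Doob's inequality, we get
$$\mathbb E\max_{s\le t\wedge\zeta}|m_s-m_0|\le KB .$$
Hence $m$ moves by $0.09R$ with probability at most $KB/(0.09R)$. This is at most $0.1$ when $c$ is small and $L_0$ is large. Altogether, $\mathbb P(\zeta\le t)\le0.2+0.1+o(1)<1/2$. $\square$

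## Appendix C. Exponentially Slow Editing: Proof of Theorem 4.3

We construct a random instance and bound the probability jointly over the instance, the start and the walk. Averaging then fixes one instance. The reward increases along a long path in the cube, as in [15].

### C.1 The reward

Let $N=\lfloor e^{n/300}\rfloor$ and $r=\lfloor n/50\rfloor$. Draw $y^0,\dots,y^{N+1}$ independently and uniformly from $\{0,1\}^n$. The walk starts at $y^0$, and the instance will not depend on $y^0$.

For $0\le s\le N$, let $Q_s$ be the smallest subcube containing $y^s$ and $y^{s+1}$. Let $d(z,Q_s)$ count the revealed tokens of $z$ that contradict a fixed coordinate of $Q_s$.

For $s'\ge s+2$, the number of coordinates that $Q_s$ and $Q_{s'}$ fix to opposite values is $\mathrm{Bin}(n,1/8)$. By Hoeffding's inequality, all these numbers exceed $n/16$ except with probability $N^2e^{-n/128}=o(1)$. We work on this event. Since $2r+n/50<n/16$, every state $z$ with at most $n/50$ masks satisfies
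$$d(z,Q_s)<r\ \text{ and }\ d(z,Q_{s'})<r\quad\Longrightarrow\quad|s-s'|\le1.\tag{8}$$

The *stage* $s(z)$ is the largest $s\in\{1,\dots,N\}$ with $d(z,Q_s)<r$, or $0$ if there is none. With $d_H$ the Hamming distance, set
$$\tau(y)=8^{nJ(y)},\qquad J(y)=(n+1)\,s(y)-d_H\bigl(y,y^{s(y)+1}\bigr).$$

Let $z$ have stage $s$. No completion of $z$ has a larger stage. Filling the masks from $y^{s+1}$ preserves the stage and uniquely maximizes $J$. This completion therefore has conditional probability at least $1-4^{-n}$ under $\pi^\star$. Taking $z=\varnothing$ shows that $\mathcal G=\{y^{N+1}\}$, a leaf of stage $N$.

Define the *idealized walk* by replacing $U$ in (1) with the kernel that fills a uniformly chosen mask from $y^{s(z)+1}$. Our verifier will satisfy $h\in[1/2,2]$. The two walks can then be coupled to agree for $N$ steps, except with probability $O(N4^{-n})=o(1)$. From now on we study the idealized walk.

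Give a state of stage $s<N$ the *index* $(s,d)$, where $d=d(z,Q_{s+1})\ge r$. The walk always satisfies $d(z,Q_{s(z)})<r$. This includes stage $0$, where every revealed token comes from $y^0$ or $y^1$. By (8), the initial stage is at most $1$. While there are at most $n/50$ masks, (8) also shows that the index evolves as follows.

- A reveal preserves the index, because $y^{s+1}\in Q_s\cap Q_{s+1}$.
- A remask changes the index exactly when it erases one of the $d$ tokens that contradict $Q_{s+1}$. This has probability $d/k$.
- In that case the index becomes $(s,d-1)$ if $d>r$, and the stage becomes $s+1$ if $d=r$.

### C.2 The verifier

Attach labels $\ell(s,d)\in\mathbb Z_{100}$ to the indices, independently across stages. Draw $\ell(s,n)$ uniformly. For $d=n,\dots,r+1$, let $\ell(s,d-1)$ be a fresh uniform label with probability $r/d$, and let it equal $\ell(s,d)$ otherwise. The *phase* of a state is $x=k+\ell(s,d)\bmod100$.

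Let $\gamma=c_0\varepsilon$ for a small absolute constant $c_0$. For $x\in\mathbb Z_{100}$ and $\rho\in[1/60,1/40]$, put
$$u(x)=\gamma\cos\frac{2\pi x}{100},\qquad w(x)=1+u(x)-u(x-1),\qquad a_\rho(x)=\log\Bigl(1+\frac{\rho\,u(x-1)}{w(x)}\Bigr).$$
Let $-\beta_\rho$ be the average of $a_\rho$ over $\mathbb Z_{100}$. A second-order expansion gives
$$\beta_\rho=\frac{\rho\gamma^2}2\Bigl(\frac\rho2-1+\cos\frac{2\pi}{100}\Bigr)+O(\gamma^3)=\Omega(\gamma^2),$$
because $\rho/2>0.008$ and $1-\cos(2\pi/100)<0.002$.

Define $A_\rho(0)=1$ and $A_\rho(x+1)=A_\rho(x)e^{a_\rho(x)+\beta_\rho}$. By the choice of $\beta_\rho$, this is well defined on $\mathbb Z_{100}$. It is Lipschitz in $\rho$, and $\log A_\rho=O(\gamma)$.

On non-leaf states with $k\ge0.9n$ and stage below $N$, set
$$h(z)=\frac{A_{r/k}(x)}{w(x)},$$
and set $h=1$ elsewhere. For small $c_0$, this verifier is $\kappa$-accurate and $h\in[1/2,2]$.

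### C.3 The drift

Condition on the words $y^s$, and expose each label when the walk first visits its index. The idealized transition from $z$ depends only on the current label, and an index that has been left is never revisited. Given the past, the label is therefore unchanged by a reveal. After a remask, it is redrawn uniformly with probability exactly $(d/k)(r/d)=r/k=:\rho$, and is otherwise unchanged.

Let $F=k+u(x)$. A reveal increases $F$ by $w(x+1)$. Since $u$ has mean zero, a remask changes $F$ by $-w(x)-\rho u(x-1)$ in expectation. For $k\le n-3$, it follows that
$$
\begin{aligned}
\mathcal LF&=A_{r/(k+1)}(x+1)-A_\rho(x)e^{a_\rho(x)}\\
&=(1-e^{-\beta_\rho})A_\rho(x+1)+O(1/n).
\end{aligned}
$$
This is $\Omega(\varepsilon^2)$ when $\varepsilon^2n\ge C$.

Apply Lemma A.2 to $\xi=n-3-F$ with level $n/100$ and horizon $t=\lfloor cn^2e^{c\varepsilon^2n}\rfloor$. For small $c$, we have $t\le N-2$. Until the level is reached there are at most $n/50$ masks, so the stage rises by at most one per step and stays below $N$. Also $\xi_0\le0$, and $\xi>0$ implies $k\le n-3$. The hypotheses of the lemma thus hold with $\beta=\Omega(\varepsilon^2)$.

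For small $c$, the level is reached by time $t$ with probability at most $1/4$. If it is not reached, the stage stays below $N$ and $T>t$. Adding the two $o(1)$ failure probabilities completes the proof. $\square$

## Appendix D. Inconsistent Denoisers: Proof of Theorem 4.4

Let $W$ and $S$ be the product and the sum of the revealed tokens. Let $x=S/k$, with $x=0$ at the root. For a small absolute constant $c_0$, set
$$\theta=c_0\delta,\qquad\gamma=c_0\min\Bigl\{\log\kappa,\frac1{1+\lambda}\Bigr\}.$$
On non-leaf states, define
$$p_j(s\mid z)=\frac{1-\theta W(z)s}2,\qquad\widehat V(z)=e^{\gamma W(z)} .$$
Since $V^\star\equiv1$, Assumption 3.1 holds. Put $\alpha=\tanh\gamma$, $\alpha'=\tanh(\lambda\gamma)$ and $\bar\alpha=\alpha+\alpha'$. Then $c_0\varepsilon/2\le\bar\alpha\le c_0$.

For $2\le k\le n-2$, the total weights of revealing and of erasing a token of sign $s$ are, up to a common factor,
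$$\tfrac12(1+\alpha'W)(1+\alpha Ws)(1-\theta Ws)\qquad\text{and}\qquad\tfrac12(1+\alpha W)(1+\alpha'Ws)(1+sx).$$
The four weights sum to a number in $[1,3]$. Define $\mathcal L$ with these weights, and write $\mathcal L=\mathcal L_0+\theta\mathcal L_1$.

**The consistent part.** Summing over $s$ gives
$$
\begin{aligned}
\mathcal L_0k&=(\alpha'-\alpha)W-\alpha\alpha'x-\alpha'Wx,\\
\mathcal L_0S&=(\alpha-\alpha')W-x-\alpha Wx,\\
\mathcal L_0W&=-2(1-\alpha\alpha')W+(\alpha-\alpha')x+(1-\alpha\alpha')Wx.
\end{aligned}
$$
Each move changes $x$ by $O(1/k)$, and the Hessian of $Sx=S^2/k$ is $O(1/k)$. Hence
$$\mathcal L_0(Wx)=x\,\mathcal L_0W+O(1/k),\qquad\mathcal L_0(Sx)=2x\,\mathcal L_0S-x^2\mathcal L_0k+O(1/k).$$

Consider
$$F=k+\bar\alpha Sx+a_1W+a_2S+a_3Wx .$$
We choose $a_1,a_2,a_3$ to cancel the terms $W$, $x$ and $Wx$ in $\mathcal L_0F$:
$$
\begin{aligned}
\alpha'-\alpha-2(1-\alpha\alpha')a_1+(\alpha-\alpha')a_2&=0,\\
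-\alpha\alpha'+(\alpha-\alpha')a_1-a_2&=0,\\
-\alpha'+2\bar\alpha(\alpha-\alpha')+(1-\alpha\alpha')(a_1-2a_3)-\alpha a_2&=0.
\end{aligned}
$$
For small $c_0$ this system has a unique solution, with
$$a_1=\frac{\alpha'-\alpha}2+O(\bar\alpha^2),\qquad a_2=O(\bar\alpha^2),\qquad a_3=-\frac{\bar\alpha}4+O(\bar\alpha^2).$$
The terms that remain are
$$\mathcal L_0F=\bigl(-2\bar\alpha+a_3W+O(\bar\alpha^2)\bigr)x^2+O(\bar\alpha/k)\le-\bar\alpha x^2+O(\bar\alpha/k).\tag{9}$$

**The inconsistent part.** A reveal that produces parity $W'=Ws$ changes $F$ by
$$\Delta_{W'}=1+a_1(W'-W)+O(\bar\alpha|x|+\bar\alpha^2+\bar\alpha/k).$$
Since $a_1+\alpha=\bar\alpha/2+O(\bar\alpha^2)$,
$$\mathcal L_1F=-\frac{1+\alpha'W}2\sum_{W'=\pm1}(W'+\alpha)\Delta_{W'}=-\frac{\bar\alpha}2+O(\bar\alpha|x|+\bar\alpha^2+\bar\alpha/k).\tag{10}$$

**The barrier.** By (9) and (10), for an absolute constant $C_1$,
$$\mathcal LF\le-\bar\alpha\Bigl[x^2+\frac\theta2-C_1\Bigl(\theta|x|+\theta\bar\alpha+\frac1k\Bigr)\Bigr].$$
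We have $x^2-C_1\theta|x|\ge-C_1^2\theta^2/4$. Take $c_0$ small, and then take the constant $C$ in the condition $\delta\ge C/n$ large. This gives $\mathcal LF\le-\bar\alpha\theta/4$ for $n/4\le k\le n-2$. The drift of $F$ at these depths is at most $-\bar\alpha\theta/12$.

For small $c_0$, we also have $|F-k|\le n/10$ everywhere, and each move changes $F$ by at most $2$. Apply Lemma A.2 to $\xi=F-n/2$ with level $n/4$. Whenever $0<\xi<n/4$, the depth lies in $[0.4n,0.85n]$, where the drift bound holds. Every leaf has $\xi\ge0.4n$. Therefore
$$\mathbb P(T\le t)\le\frac{128\,t}{n^2}\,e^{-\Omega(\varepsilon\delta n)},$$
which proves the theorem. $\square$
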